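# THE DISTRIBUTION OF PEAKS IN A SAMPLE OF NOISY CURVES

Claude

*Autonomous unpublished manuscript*

Each of $N$ independent random curves is measured with sub-Gaussian errors at $n$ equidistant points, where $N$ grows like a power of $n$. The curves have Hölder smoothness $k+1>2$ and a well separated, nondegenerate peak. The joint distribution function $F$ of location and size of the peak has Hölder smoothness $\alpha\ge1$. The minimax rate for estimating $F$ in the supremum norm is found to be

$$N^{-1/2}+\Big(\frac{\log n}{nN}\Big)^{1/(2+3/k+1/\alpha)}+\Big\{\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{k/(2k+3)}\Big\}^{\min(\alpha,k)},$$

except at one critical growth exponent, where our bounds differ by a power of $\log n$. All lower bounds are for normal errors. Away from the critical exponent we obtain a necessary and sufficient condition for recovering the empirical distribution function of the true peaks up to $o_p(N^{-1/2})$. It allows $N$ to be any fixed power of $n$ if $k$ and $\alpha$ are large enough. In contrast, no empirical distribution of curve-by-curve estimates is uniformly root-$N$ consistent when $N\ge n^2$. Simultaneous adaptation to $k$ and $\alpha$ is in general impossible. Peaks of derivatives are also covered.

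*Key words and phrases.* Location and size of peaks, longitudinal data, empirical process, minimax rate, bias correction, deconvolution, adaptation.

**1. Introduction.** A longitudinal study is usually concerned with how peaks are distributed in a population. Examples are centiles for the age of maximal growth velocity, or the timing and height of a hormone surge in two groups of patients. Müller (1989) proposed using location and size of estimated peaks like ordinary parameters when samples of curves are compared, and showed how to choose the bandwidths efficiently for a single curve. We ask how well the distribution of the peaks can be estimated, and how many measurements per curve are needed before one can proceed as if the true peaks had been observed.

The measurements are

$$y_{ij}=g_i(j/n)+\varepsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,n, \tag{1.1}$$

where the curves $g_i$ are i.i.d. with an unknown law $P$. For a fixed integer $\nu\ge0$, let $\theta_i$ and $M_i$ be location and size of the maximum of $f_i=g_i^{(\nu)}$. Thus $\nu=0$ gives the peak of the curve and $\nu=1$ the peak of its velocity. We write

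$$F(t,s)=P(\theta\le t,\ M\le s),\qquad F_N(t,s)=\frac1N\sum_{i=1}^N1(\theta_i\le t,\ M_i\le s). \tag{1.2}$$

The curves and $F$ are assumed to be smooth. The conditional law of a curve given its peak may depend on the peak in an arbitrary way.

The obvious substitute for the unobservable $F_N$ is the empirical distribution function of estimated peaks. For $\nu=0$ and curves with $k+1$ derivatives, the kernel estimate of $\theta$ with optimal bandwidth has a bias of order $n^{-k/(2k+3)}$ [Müller (1989), (2.5)]. This bias need not average out over subjects. It is small compared with $N^{-1/2}$ only if $N=o(n^{2k/(2k+3)})$, which requires more measurements per subject than there are subjects.

We determine what can be achieved by any method. The first term of the rate displayed above is the sampling error. The second arises because about $N\lambda$ curves have their peak within $\lambda$ of a given point. Together they support a bandwidth $h$ much smaller than one curve does, and the bias $h^k$ is balanced against $\lambda^\alpha$. The third term does not decrease with $N$. It reflects fine oscillations, either of $F$ or of the curves, that are washed out by the uncertainty in the individual locations. For instance, if $\nu=0$ and $k=\alpha=2$, the threshold for recovering $F_N$ up to $o_p(N^{-1/2})$ is $N=o(n/\log n)$, compared with $N=o(n^{4/7})$ above.

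The closest work on curves is that of Kneip and Gasser (1992) and Gasser and Kneip (1995), who analyse a sample through extrema estimated curve by curve. Minimax transitions between sparse and dense sampling are known for the mean function [Cai and Yuan (2011); Berger, Hermann and Holzmann (2023)]. Davenport, Nichols and Schwartzman (2022) treat peaks of the mean, which is a different quantity. For distributions of individual parameters in panel data, Okui and Yanagi (2019) and Jochmans and Weidner (2024) correct the leading bias terms. In classical deconvolution [Carroll and Hall (1988); Fan (1991)] the error has a known law and is independent of the signal, and neither is true for an estimated peak. We know of no earlier minimax result for (1.2).

Section 2 defines the estimate, Section 3 states the results, Section 4 contains the proofs and Section 5 discusses their use. Several ingredients are borrowed. Locating a zero by smoothing in the range of a function goes back to Kac (1943); compare Dette, Neumeyer and Pilz (2006). Approximating a nonsmooth functional by an estimable analytic one follows Lepski, Nemirovski and Spokoiny (1999). For Taylor expansions estimated on independent subsamples see Koltchinskii and Li (2023) and the references there. Truncation of products by their total resolution appears in Robins, Li, Tchetgen and van der Vaart (2008), and medians of means in Nemirovsky and Yudin (1983).

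**2. A corrected empirical distribution function.** For $b>0$, let $\|\cdot\|_b$ be the largest of the supremum norms of all derivatives of order less than $b$ and of the Hölder constants, with exponent $b+1-\lceil b\rceil$, of the derivatives of order $\lceil b\rceil-1$. The supremum norm is written $\|\cdot\|$.

Fix real numbers $k>1$, $\alpha\ge1$ and $B,\kappa,L>0$. Let $\mathscr G$ consist of the functions $g$ on $[0,1]$ such that, with $f=g^{(\nu)}$ and some $\theta\in[1/4,3/4]$,

$$\|g\|_{k+1+\nu}\le B,\qquad f(x)\le f(\theta)-\kappa(x-\theta)^2\quad\text{for all }x. \tag{2.1}$$

Let $\mathscr P(k,\alpha)$ be the set of laws on $\mathscr G$ with $\|F\|_\alpha\le L$ on $\mathbb R^2$. Under such a law, $\theta$ and $M$ have densities bounded by $L$. By (2.1), $f''(\theta)\le-2\kappa$. Hence there is an $\eta\in(0,1/16]$, the same for all $g\in\mathscr G$, such that $f''\le-\kappa$ on $[\theta-2\eta,\theta+2\eta]$. Put

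$$p=2k+2\nu+3,\quad \beta=\min(\alpha,k),\quad \ell=\log n,\quad H=(\ell/n)^{1/p},\quad \rho=H^k. \tag{2.2}$$

The estimate depends on integers $R\ge1$, $J\ge0$ and on $\lambda,\delta\in(0,1]$, subject to

$$R\le\ell,\qquad h:=2^{-J}H\ge n^{-1/2},\qquad \rho/\ell\le\delta\le\kappa\lambda/2. \tag{2.3}$$

We first describe the computations for one curve, omitting the index $i$.

*Local fits.* Subsample $0$ consists of the odd $j$. For $1\le\mu\le R$, subsample $\mu$ consists of the $j\equiv2\mu \pmod{2R}$. For $x\in[1/8,7/8]$, fit a polynomial of degree $\lceil k\rceil+\nu$ by least squares to the measurements of subsample $\mu$ with $|j/n-x|\le w$. Let $\hat z_\mu(x,w)$ be the pair of its derivatives of orders $\nu$ and $\nu+1$ at $x$. This estimates

$$z(x)=(f(x),f'(x)).$$

*Pilot estimates.* Let $\tilde z(x)=(\tilde z_1(x),\tilde z_2(x))$ be the value of $\hat z_0(\cdot,H)$ at the design point in $[1/8,7/8]$ nearest to $x$. Let $\theta^0$ maximize $\tilde z_1$ over the design points in $[1/4,3/4]$. Let $\tilde\theta$ minimize $|\tilde z_2|$ over the design points within $\eta$ of $\theta^0$, and put $\tilde M=\tilde z_1(\tilde\theta)$. Ties are broken to the left.

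*A representation of the peak.* Let $K$ be a real even kernel whose Fourier transform is infinitely differentiable, equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For fixed $(t,s)$ put

$$\Psi(v)=\int_{-\infty}^vK(u)\,du,\qquad \psi(x,y)=\Psi\Big(\frac{t-x}\lambda\Big)\Psi\Big(\frac{s-y}\lambda\Big).$$

Near the peak, $x\ge\theta$ holds exactly when $f'(x)\le0$. Therefore $\psi(\theta,M)-\psi(\tilde\theta,f(\tilde\theta))$ is the integral of $\{1(x\ge\tilde\theta)-1(f'(x)\le0)\}\frac d{dx}\psi(x,f(x))$. We smooth the second indicator and define

$$G_*(y,v)=\psi(\tilde\theta,y),\qquad G_x(y,v)=\{1(x\ge\tilde\theta)-\Psi(-v/\delta)\}\{\partial_1\psi(x,y)+v\,\partial_2\psi(x,y)\},$$

$$T=G_*(z(\tilde\theta))+\int_{\tilde\theta-\eta}^{\tilde\theta+\eta}G_x(z(x))\,dx. \tag{2.4}$$

The unknown $\theta$ does not occur in (2.4). What remains is to estimate smooth functions of $z(x)$ at known points $x$.

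*Estimation of $T$.* Put

$$U_{\mu,0}=\hat z_\mu(x,H)-\tilde z(x),\qquad U_{\mu,l}=\hat z_\mu(x,2^{-l}H)-\hat z_\mu(x,2^{1-l}H),\quad1\le l\le J.$$

For a smooth function $G$ on $\mathbb R^2$, regard $G^{(m)}$ as an $m$-linear form and define

$$\mathscr T_xG=G(\tilde z(x))+\sum_{m=1}^R\frac1{m!}\sum_{l_1+\dots+l_m\le J}G^{(m)}(\tilde z(x))[U_{1,l_1},\dots,U_{m,l_m}]. \tag{2.5}$$

The correction contributed by the curve is

$$V(t,s)=\mathscr T_{\tilde\theta}G_*+\int_{\tilde\theta-\eta}^{\tilde\theta+\eta}\mathscr T_xG_x\,dx-1(\tilde\theta\le t,\ \tilde M\le s). \tag{2.6}$$

*Combining the curves.* Let $\tilde F_N$ be the empirical distribution function of the $(\tilde\theta_i,\tilde M_i)$, and let $\tilde F=E\tilde F_N$. Divide the curves into $\lceil24\log N\rceil$ groups whose sizes differ by at most one. On the grid $N^{-1}\mathbb Z^2\cap([0,1]\times[-B-1,B+1])$ put

$$\hat F(t,s)=\tilde F_N(t,s)+\text{median of the group means of the }V_i(t,s). \tag{2.7}$$

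Elsewhere use the value at the nearest grid point.

**3. Minimax rates and a functional limit theorem.** Limits are taken as $n\to\infty$.

ASSUMPTION A. The errors are i.i.d., independent of the curves, and satisfy $E\exp(v\varepsilon_{ij})\le\exp(\sigma^2v^2/2)$ for all real $v$. Further, $\log N/\log n\to\gamma\in(0,\infty)$.

The lower bounds require in addition that the model is not degenerate.

ASSUMPTION B. The errors are $\mathscr N(0,\sigma^2)$ with $\sigma>0$. Further, $B>2\kappa$ and $L\ge L_0$, where $L_0$ depends only on $B$, $\kappa$ and the smoothness indices of $F$ under consideration.

Define $r=r_1+r_2$ and a critical exponent $\gamma_c$ by

$$r_1=\Big(\frac{\ell}{nN}\Big)^{\alpha k/(\alpha p+k)},\qquad r_2=\Big(\frac\rho\ell\Big)^\beta,\qquad \gamma_c=\beta\Big(1+\frac k{\alpha p}\Big)-1. \tag{3.1}$$

The term $r_1$ dominates if $\gamma<\gamma_c$, and $r_2$ dominates if $\gamma>\gamma_c$.

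THEOREM 1. *Under Assumption* A, *if $\gamma\ne\gamma_c$, there are estimates $\hat F$ such that, uniformly over $\mathscr P(k,\alpha)$,*

$$\|\hat F-F_N\|=O_p(r)+o_p(N^{-1/2}),\qquad \|\hat F-F\|=O_p(N^{-1/2}+r). \tag{3.2}$$

*If $\gamma=\gamma_c$, this holds with $r\ell^{2\beta+1/2}$ in place of $r$.*

The estimate is (2.7), with the correction omitted when $\gamma<2k/p$. Its tuning constants depend on $\gamma$ and on the constants of the model, and are given in the proof.

THEOREM 2. *Under Assumptions* A *and* B *there is a $c>0$ such that, for all large $n$ and every estimate $\hat F$,*

$$\sup_{P\in\mathscr P(k,\alpha)}P\big(\|\hat F-F\|\ge c(N^{-1/2}+r)\big)\ge1/4. \tag{3.3}$$

*The same bound holds for the marginal distribution function of the location. Moreover, unless $N^{1/2}r\to0$, no estimate satisfies $\|\hat F-F_N\|=o_p(N^{-1/2})$ uniformly over $\mathscr P(k,\alpha)$.*

These theorems determine when the true peaks can be treated as observed. Put

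$$\gamma_1=\frac{2\alpha k}{(2\nu+3)\alpha+k},\qquad\gamma_2=\frac{2\beta k}p,\qquad\gamma^*=\min(\gamma_1,\gamma_2).$$

COROLLARY. *Let Assumptions* A *and* B *hold and let $\gamma\neq\gamma_c$. An estimate with $\|\hat F-F_N\|=o_p(N^{-1/2})$ uniformly over $\mathscr P(k,\alpha)$ exists if and only if*

$$N=o\big((n/\ell)^{\gamma_1}\big)\quad\text{and}\quad N=o\big((n/\ell)^{\gamma_2}\ell^{2\beta}\big). \tag{3.4}$$

*Under Assumption* A *alone it exists whenever $\gamma<\gamma^*$, even if $\gamma=\gamma_c$. For such an estimate and fixed $P$, the process $N^{1/2}(\hat F-F)$ converges weakly in the supremum norm to the centered Gaussian process with covariance $F(t\wedge t',s\wedge s')-F(t,s)F(t',s')$.*

PROOF. The two conditions in (3.4) are equivalent to $N^{1/2}r_1\to0$ and $N^{1/2}r_2\to0$. If $\gamma<\gamma^*$, both quantities decrease like a power of $n$. Apply Theorems 1 and 2 and the Donsker theorem for quadrants [van der Vaart and Wellner (1996), Sections 2.5 and 2.6]. □

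Note that $\gamma^*\to\infty$ as $k,\alpha\to\infty$. This range cannot be reached by improving the individual peak estimates, whether by bandwidth choice or otherwise.

THEOREM 3. *Under Assumptions* A *and* B *there is a $c>0$ such that, for all large $n$ and every estimate $\hat\theta$ computed from the measurements of one curve,*

$$\sup_{P\in\mathscr P(k,\alpha)}\ \sup_t|P(\hat\theta\le t)-P(\theta\le t)|\ge cn^{-2k/p}.$$

*Hence the empirical distribution function of $\hat\theta_1,\dots,\hat\theta_N$ is not uniformly root-$N$ consistent if $\gamma>4k/p$, and in particular if $N\ge n^2$.*

Finally, the data cannot decide whether a local irregularity belongs to the distribution of the peaks or to the shapes of the curves.

THEOREM 4. *Let Assumptions* A *and* B *hold, and let $k'>k$, $\alpha'>\alpha$ and $\gamma<\gamma_c$, where $p$ and $\gamma_c$ refer to $(k,\alpha)$. There is a $c>0$ such that, for all large $n$ and every estimate $\hat F$,*

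$$\sup_{P\in\mathscr P(k',\alpha)\cup\mathscr P(k,\alpha')}P\big(\|\hat F-F\|\ge c(nN)^{-\alpha k/(\alpha p+k)}\big)\ge1/4.$$

For example, let $\nu=0$ and $1<\gamma<8/7$. By the Corollary, root-$N$ estimation is possible over $\mathscr P(4,2)$ and also over $\mathscr P(2,4)$. Yet every estimate has an error of order at least $(nN)^{-1/4}$ over one of these classes, and this exceeds $N^{-1/2}$ by a power of $n$.

**4. Auxiliary results and proofs.** Assumption A is in force and $n$ is large. The constants $C,c>0$ may change from line to line. They do not depend on $P$, $g$, $(t,s)$ or $n$. In Lemmas 1–4 they also do not depend on the tuning constants in (2.3). We begin with the local fits.

LEMMA 1. *Conditionally on $g\in\mathscr G$, for $x\in[1/8,7/8]$, $n^{-1/2}\le w\le H$ and $1\le\mu\le R$,*

$$|E\hat z_\mu(x,w)-z(x)|\le Cw^k,\qquad E|\hat z_\mu(x,w)-E\hat z_\mu(x,w)|^2\le Cw^{2k}\frac R{nw^p}. \tag{4.1}$$

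*There is an event $\mathscr E$, determined by $g$ and subsample $0$, with $P(\mathscr E^c\mid g)\le n^{-k}N^{-2}$, on which*

$$\sup_x|\tilde z(x)-z(x)|+|\tilde\theta-\theta|+|\tilde M-M|\le C\rho. \tag{4.2}$$

PROOF. The window contains of the order of $nw/R\to\infty$ equidistant points. The rescaled moment matrices therefore converge uniformly to a positive definite matrix, and the weights for the derivative of order $d$ are $O(R/(nw^{d+1}))$. The fit reproduces the Taylor polynomial of $g$, whose remainder is $O(w^{k+1+\nu})$. This gives (4.1).

For subsample $0$ the same argument applies with $R=1$. The components of $\hat z_0(x,H)$ thus have bias $O(\rho)$ and are sub-Gaussian with variance parameter $C\rho^2/\ell$. A union bound over the design points and the Lipschitz continuity of $z$ give $\sup|\tilde z-z|\le C\rho$ with the stated probability.

On this event, (2.1) gives $\kappa(\theta^0-\theta)^2\le C\rho$. So the design point nearest to $\theta$ competes in the definition of $\tilde\theta$, and $|\tilde\theta-\theta|\le2\eta$. It follows that $\kappa|\tilde\theta-\theta|\le|f'(\tilde\theta)|\le C\rho$, and hence $|\tilde M-M|\le C\rho$. □

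The kernel $K$ decreases faster than any power, has integral $1$, and has vanishing moments of all positive orders. Four integrations by parts in the Fourier inversion formula give

$$|K^{(m)}(v)|\le C2^m(1+|v|)^{-4}\quad\text{for all }m\ge0. \tag{4.3}$$

Define

$$W(x,y)=(1+|t-x|/\lambda)^{-2}+(1+|s-y|/\lambda)^{-2},\qquad W_0=W(\theta,M).$$

Partial derivatives of $\psi$ of order $m\ge1$ are bounded by $C(2/\lambda)^mW$, and $|\psi(x,y)-1(x\le t,y\le s)|\le CW(x,y)$. Furthermore, for $u,u'\in\mathbb R^2$,

$$W(u')\le W(u)(1+|u-u'|/\lambda)^2,\qquad EW_0+EW_0^2\le C\lambda. \tag{4.4}$$

The second bound uses the boundedness of the marginal densities.

The next lemma shows that smoothing the indicator in (2.4) costs only $O(\delta^k)$ on average, even if $\delta$ is of the same order as $\lambda$.

LEMMA 2. *On $\mathscr E$, $\;|T-\psi(\theta,M)|\le C\delta^k(1+W_0/\lambda)$.*

PROOF. Put $x_\pm=\tilde\theta\pm\eta$ and $S(x)=\Psi(-f'(x)/\delta)$. On $[x_-,x_+]$ the function $-f'$ increases with slope at least $\kappa$, and $f'(x_-)\ge\kappa\eta/2$, $f'(x_+)\le-\kappa\eta/2$. Hence $S(x_-)$ and $1-S(x_+)$ are $O(\delta^k)$. Integration by parts and the substitution $v=-f'(x)/\delta$ yield

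$$T=\int_{x_-}^{x_+}\psi(x,f(x))\,dS(x)+O(\delta^k)=\int_{v_-}^{v_+}K(v)\psi(\Gamma(\delta v))\,dv+O(\delta^k).$$

Here $v_\pm=-f'(x_\pm)/\delta$ and $\Gamma=(X,f\circ X)$, where $X$ is the inverse of $-f'$. We have $\|\Gamma\|_k\le C$, $\Gamma(0)=(\theta,M)$ and $\Gamma'(0)=(1/|f''(\theta)|,0)$.

Let $\Gamma_0$ be the Taylor polynomial of $\Gamma$ at $0$ of degree $\lceil k\rceil-1$. On the range of integration, $|\Gamma(\delta v)-\Gamma_0(\delta v)|\le C|\delta v|^k$, and both points lie within $C\lambda|v|$ of $(\theta,M)$. By (4.4), replacing $\Gamma$ by $\Gamma_0$ changes the integral by at most

$$C\delta^k\lambda^{-1}W_0\int|K(v)||v|^k(1+|v|)^2dv\le C\delta^kW_0/\lambda.$$

Extending the integral to $\mathbb R$ then changes it by $O(\delta^k)$.

Write $\Gamma_0(\delta v)=u(v)+u^*(v)$, where $u(v)=(\theta+\delta v/|f''(\theta)|,M)$ and $u^*$ is a polynomial with $u^*(0)=0$ and $|u^*(v)|\le C\delta^2(1+|v|)^k$. Expand $\psi(u+u^*)$ about $u$, with a remainder of order $m=\lceil k\rceil$. The remainder contributes $O((\delta^2/\lambda)^m)=O(\delta^k)$ to the integral.

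Every other term is a polynomial in $v$ times $\psi$, or a partial derivative of $\psi$, evaluated at $u(v)$. As a tempered distribution in $v$, such a term has its Fourier transform supported in $[-1/4,1/4]$, because $\delta/(\lambda|f''(\theta)|)\le1/4$ by (2.3). Its integral against $K$ therefore equals its value at $v=0$. These values add up to $\psi(\theta,M)$. □

Let $E_*$ denote expectation given $g$ and subsample $0$. Put

$$\chi=\rho/\delta\le\ell,\qquad\Omega=\{R/(nh^p)\}^{1/2},\qquad\Lambda=\exp\{C(\chi\ell)^{1/2}\}.$$

The constant in $\Lambda$ may be enlarged from line to line. In particular, $\Lambda$ absorbs $e^{C\chi}$ and fixed powers of $1+\chi$.

LEMMA 3. *Let $x$ and $G$ be determined by subsample $0$. Suppose that for every $m\ge1$ the partial derivatives of $G$ of order $m$ are bounded by $A(C/\delta)^m$ at $\tilde z(x)$, and by $A'(C/\delta)^m$ on the segment from $\tilde z(x)$ to $z(x)$. Then, on $\mathscr E$,*

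$$|E_*\mathscr T_xG-G(z(x))|\le CA\Lambda h^k/\delta+A'(C\chi/R)^{R+1}, \tag{4.5}$$

$$\{E_*(\mathscr T_xG-G(\tilde z(x)))^2\}^{1/2}\le CA\Lambda(1+\Omega h^k/\delta). \tag{4.6}$$

PROOF. Put $u_{\mu,l}=E_*U_{\mu,l}$ for $l\le J$, and $u_{\mu,J+1}=z(x)-E_*\hat z_\mu(x,h)$. For each $\mu$ these vectors add up to $z(x)-\tilde z(x)$. By Lemma 1,

$$|u_{\mu,l}|\le C\rho2^{-kl},\qquad(E_*|U_{\mu,l}|^2)^{1/2}\le C\rho2^{-kl}\max\{1,2^{lp/2}(R/\ell)^{1/2}\}.$$

Consider the Taylor expansion of $G(z(x))$ about $\tilde z(x)$ to order $R$. Its remainder is at most $A'(C\chi)^{R+1}/(R+1)!$, which gives the last term of (4.5). Its $m$th term is the sum of $G^{(m)}(\tilde z(x))[u_{1,l_1},\dots,u_{m,l_m}]/m!$ over $\mathbf l\in\{0,\dots,J+1\}^m$.

The subsamples are independent, so the $m$th term of (2.5) has as its expectation the part of this sum with $|\mathbf l|=l_1+\dots+l_m\le J$. Its bias is therefore at most $A(C\chi)^mS_m/m!$, where

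$$S_m=\sum_{l_1,\dots,l_m\ge0}2^{-k|\mathbf l|}\min\{1,2^{(|\mathbf l|-J)p/2}\}.$$

Since $R\le\ell$ and $\Omega=2^{Jp/2}(R/\ell)^{1/2}$, we also have

$$\prod_{\mu=1}^m\max\{1,2^{l_\mu p/2}(R/\ell)^{1/2}\}\le1+\Omega\,2^{(|\mathbf l|-J)p/2}.$$

By independence and Minkowski's inequality, the $L^2$ norm of the $m$th term of (2.5) is thus at most $A(C\chi)^m(1+\Omega S_m)/m!$.

To bound $S_m$, let $0<u\le1$. Fix $l_2,\dots,l_m$, with sum $l'$. As $p/2>k>1$, the sum over $l_1$ is at most $C2^{-k\max(J,l')}\le C2^{-kJ}2^{u(J-l')}$. Summing over the other indices and using $2^J\le n$ gives

$$S_m\le C2^{-kJ}e^{u\ell}(2/u)^{m-1}.$$

With $u=(\chi/\ell)^{1/2}$ we obtain

$$\sum_{m\ge1}\frac{(C\chi)^m}{m!}S_m\le C\chi2^{-kJ}\exp(u\ell+C\chi/u)\le C\Lambda h^k/\delta.$$

Both assertions follow. □

LEMMA 4. *With $\Delta=\lambda^{-1}(C\chi/R)^{R+1}$,*

$$|E(V1_{\mathscr E})-(F-\tilde F)(t,s)|\le C(\lambda^\alpha+\delta^k+\Lambda h^k+\Delta), \tag{4.7}$$

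$$E(V^21_{\mathscr E})\le C\Lambda(\lambda+\Omega^2h^{2k}/\lambda). \tag{4.8}$$

PROOF. We work on $\mathscr E$ and write $d_x=1+|x-\theta|/(\delta+\rho)$. If $|x-\theta|\ge C\rho$, then $x-\tilde\theta$ and $-\tilde z_2(x)$ have the same sign, and $|\tilde z_2(x)|\ge\kappa|x-\theta|/2$. Otherwise $d_x\le C$. In both cases (4.3) and the decay of $K$ show that the $m$th derivative of the first factor of $G_x$ at $\tilde z_2(x)$ is at most $C(2/\delta)^md_x^{-4}$, for all $m\ge0$.

The second factor is affine in $v$. Its derivatives of order $m\ge0$ at $\tilde z(x)$ are at most $C\lambda^{-1}(2/\lambda)^mW(x,\tilde z_1(x))$. By (4.2) and (4.4),

$$W(x,\tilde z_1(x))\le C(1+\chi)^2d_x^2W_0.$$

By Leibniz's rule and $1/\lambda\le C/\delta$, Lemma 3 applies to $G_x$ with

$$A=A_x=C(1+\chi)^2d_x^{-2}W_0/\lambda,\qquad A'=C/\lambda,$$

and also $|G_x(\tilde z(x))|\le A_x$. It applies to $G_*$ at $\tilde\theta$ with $A=A_*=C(1+\chi)^2\delta W_0/\lambda$ and $A'=C$. Note that

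$$A_*+\int A_x\,dx\le C(1+\chi)^3\delta W_0/\lambda.$$

We integrate (4.5) over $x$ and use Lemma 2 to get

$$|E_*V+1(\tilde\theta\le t,\tilde M\le s)-\psi(\theta,M)|\le C(\delta^k+\Lambda h^k)(1+W_0/\lambda)+C\Delta.$$

Similarly, (4.6) and the bound $|\psi(\tilde\theta,\tilde M)-1(\tilde\theta\le t,\tilde M\le s)|\le C(1+\chi)^2W_0$ give

$$(E_*V^2)^{1/2}\le C\Lambda W_0(1+\Omega h^k/\lambda).$$

Now take expectations, using (4.4) and $P(\mathscr E^c)\le\delta^k$. Finally, the moment properties of $K$ give

$$E\psi(\theta,M)=\iint F(t-\lambda v,s-\lambda v')K(v)K(v')\,dv\,dv'=F(t,s)+O(\lambda^\alpha).\qquad\square$$

LEMMA 5. *Let $(\theta_i,M_i,\theta_i',M_i')$ be i.i.d., with $P(|\theta'-\theta|+|M'-M|>b)\le b$ for some $b\le n^{-c}$. Let $F'$ and $F_N'$ be the distribution function and the empirical distribution function of the $(\theta_i',M_i')$. Then $\|F'-F\|\le Cb$, and on any deterministic set of at most $n^C$ points,*

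$$\max|(F_N'-F')-(F_N-F)|=o_p(N^{-1/2}),$$

*uniformly in the laws concerned.*

PROOF. Since $\theta$ and $M$ have bounded densities, the two indicators at a given point differ with probability at most $Cb$. By Bernstein's inequality and a union bound, the maximum is $O_p((b\ell/N)^{1/2}+\ell/N)$. □

PROOF OF THEOREM 1. The second part of (3.2) follows from the first, since $\|F_N-F\|=O_p(N^{-1/2})$ uniformly. With probability tending to one, no grid interval of length $1/N$ contains more than $\log N$ of the $\theta_i$ or of the $M_i$. It therefore suffices to bound $\hat F-F_N$ on the grid.

Lemma 5 applies to the pilot estimates with $b=C\rho$. If $\gamma<2k/p$, then $\rho=o(N^{-1/2})$ and the uncorrected estimate satisfies (3.2). From now on let $\gamma\ge2k/p$.

With probability tending to one all the events $\mathscr E_i$ occur, so we may replace $V_i$ by $V_i1_{\mathscr E_i}$. By Chebyshev's inequality, each group mean is within $C\{\ell E(V^21_{\mathscr E})/N\}^{1/2}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $N^{-3}$. There are $O(N^2)$ grid points. Lemmas 4 and 5 thus show that, with probability tending to one,

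$$\|\hat F-F_N\|\le C\Big\{\lambda^\alpha+\delta^k+\Delta+\Lambda h^k\Big[1+\Big(\frac{R\ell}{nN\lambda h^p}\Big)^{1/2}\Big]+\Lambda\Big(\frac{\lambda\ell}N\Big)^{1/2}\Big\}+o_p(N^{-1/2}). \tag{4.9}$$

It remains to choose the tuning constants. Put $c_\kappa=\min(1,\kappa/2)$. The values prescribed for $h$ are to be met within a factor $2$ by the choice of $J$.

(i) *The case $\gamma<\gamma_c$.* Take

$$\lambda=r_1^{1/\alpha},\qquad h=r_1^{1/k},\qquad\delta=c_\kappa r_1^{1/\beta}.$$

Then $nN\lambda h^p\asymp\ell$ and $\chi\le n^{-c}$, so that $\Lambda\le C$. Since $\gamma>k/(\alpha p)$, we have $h=o(H)$. Choose a constant $R$ so large that $\Delta\le n^{-k}$. Then (2.3) holds, and (4.9) is $O(r_1)+o_p(N^{-1/2})$.

(ii) *The case $\gamma>\gamma_c$.* With small constants $c',c''>0$, take

$$R=\lfloor\ell\rfloor,\qquad\delta=\frac\rho{c'\ell},\qquad\lambda=\frac{\delta^{\beta/\alpha}}{c_\kappa},\qquad h=n^{-c''}\delta^{\beta/k}.$$

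Then $h=o(H)$ and $nN\lambda h^p=n^{\gamma-\gamma_c-pc''+o(1)}$. First fix $c''<\min\{(\gamma-\gamma_c)/p,\ 1/2-k/p\}$. Then (2.3) holds and the square bracket in (4.9) is bounded. Next, $\chi=c'\ell$ and $\Lambda=n^{C\sqrt{c'}}$. So we can fix $c'$ so small that $\Lambda n^{-kc''}\le1$, $\Lambda(\lambda\ell)^{1/2}\to0$ and $\Delta\le n^{-k}$. Now (4.9) is $O(\delta^\beta)+o_p(N^{-1/2})$, and $\delta^\beta\asymp r_2$.

(iii) *The case $\gamma=\gamma_c$.* Here $\beta>1$, since $\alpha=1$ would give $\gamma_c=k/p<2k/p$. Use the choices of (i) with $r_+=\max\{r_1,(\rho\ell)^\beta\}$ in place of $r_1$, and take $R=\lfloor\ell\rfloor$. Then $h=o(H)$ and (2.3) holds. Further, $\chi\le C/\ell$, $\Lambda\le C$, $\Delta\le n^{-k}$ and $nN\lambda h^p\ge c\ell$. Hence (4.9) is $O(\ell^{1/2}r_+)+o_p(N^{-1/2})$, and $r_+\le\ell^{2\beta}r$. □

We turn to the lower bounds, under Assumption B. We use Le Cam's two-point bound and Fano's inequality [Tsybakov (2009), Chapter 2]. The first states that any test between two laws at total variation distance at most $1/2$ errs with probability at least $1/4$ under one of them. The second states that if $m$ laws have Kullback–Leibler divergence at most $D$ from a common law, then any rule for identifying them errs with probability at least $1-(D+\log2)/\log m$ under one of them.

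Fix $\kappa_0\in(\kappa,B/2)$. Let $q$ be a $\mathscr C^\infty$ density supported on $[3/8,5/8]$, symmetric about $1/2$, with $q(1/2)>0$ and distribution function $Q$. Let $Z$ have a $\mathscr C^\infty$ density supported on $|Z|\le(B-2\kappa_0)/2$, with distribution function $Q_Z$. We take $L_0=1+\|Q\otimes Q_Z\|_\alpha$. In Theorem 4 we take the larger of the values for $\alpha$ and $\alpha'$. Unless stated otherwise, $\xi$ has density $q$ and is independent of $Z$.

All curves below have the form

$$g(x)=Z\frac{v^\nu}{\nu!}-2\kappa_0\frac{v^{\nu+2}}{(\nu+2)!}+d(v),\qquad v=x-\xi. \tag{4.10}$$

For $d=0$ we have $f=Z-\kappa_0v^2$, with peak $(\xi,Z)$.

Let $\zeta\in\mathscr C^\infty$ take values in $[0,1]$, equal $1$ on $[-1,1]$ and vanish outside $[-2,2]$. Let $c_0\le1/2$ be a small positive constant. In bounds of the form $Cc_0$ or $Cc_0^2$, the constant $C$ does not depend on $c_0$. Define

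$$b_w(v)=2\kappa_0\frac{v^{\nu+1}}{(\nu+1)!}\zeta(v/w),\qquad d_{a,w}(v)=ab_w(v)-\kappa_0a^2\frac{v^\nu}{\nu!}\zeta(v/w),$$

$$e_\delta(v)=c_0\delta^{k+1+\nu}\sin(v/\delta-\nu\pi/2)\,\zeta(v/\rho).$$

We repeatedly use the following interpolation bound, valid for $w\le1$:

$$\text{if the derivatives of }\phi\text{ of each order }m\le\lceil b\rceil\text{ are bounded by }Cc_0w^{b-m},\text{ then }\|\phi\|_b\le Cc_0. \tag{4.11}$$

LEMMA 6. *Let $1/n\le w\le n^{-c}$, $|a|\le c_0w^k$ and $\delta\le\rho$, and let $c_0$ be small. The following curves* (4.10) *belong to $\mathscr G$.*

(a) *For $d=d_{a,w}$ the peak is $(\xi+a,Z)$, and for $d=ab_w$ it is $(\xi+a,Z+\kappa_0a^2)$. In both cases*

$$\sum_jd(j/n-\xi)^2\le Ca^2nw^{2\nu+3}. \tag{4.12}$$

(b) *For $w=H$ and $d=ab_H+\omega e_\delta$, $\omega=\pm1$, the pair $(\theta-\xi,M-Z)$ depends only on $(a,\omega)$, and*

$$\theta-\xi=a+\frac{\omega c_0\delta^k}{2\kappa_0}\cos(a/\delta)+O(\delta^{2k-1}). \tag{4.13}$$

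PROOF. By (4.11), $\|d\|_{k+1+\nu}\le Cc_0$ in each case. For small $c_0$ this gives $\|g\|_{k+1+\nu}\le B$ and $f''\le-2\kappa$ on $[0,1]$. It then suffices to find a zero of $f'$ in $[1/4,3/4]$.

In (a), for $|v|<w$, the function $f$ equals $Z-\kappa_0(v-a)^2$ and $Z+\kappa_0a^2-\kappa_0(v-a)^2$, respectively. The bound (4.12) holds because $|d|\le C|a|w^{\nu+1}$ and at most $Cnw$ terms are nonzero.

In (b), $f'=-2\kappa_0(v-a)+\omega c_0\delta^k\cos(v/\delta)$ for $|v|<\rho$. This has a zero within $O(\delta^k)=o(\rho)$ of $a$. Replacing $v$ by $a$ in the cosine gives (4.13). □

In the next lemma the statistician may also observe the $(\xi_i,Z_i)$. Note that $F(t,B)=P(\theta\le t)$.

LEMMA 7. *There are finitely many laws for $(\xi,Z,g)$, each giving $g$ a law in $\mathscr P(k,\alpha)$, and a set $\mathscr S$ of at most $n$ points, with the following properties. For every estimate $\check F$ based on the measurements and the $(\xi_i,Z_i)$, one of these laws has*

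$$P\Big(\max_{t\in\mathscr S}|\check F(t)-F(t,B)|\ge cr\Big)\ge1/4.$$

*Under each law, $|\theta-\xi|\le n^{-c}$, and the law of $\xi$ is within $O(N^{-3})$ of $Q$ in total variation.*

PROOF. Since $r_2=\max\{(\rho/\ell)^k,(\rho/\ell)^\alpha\}$, it suffices to give a family for whichever of $r_1$, $(\rho/\ell)^k$ and $(\rho/\ell)^\alpha$ is largest.

*The term $r_1$.* Suppose $r_1\ge r_2$. Then $\lambda=r_1^{1/\alpha}$ and $h=r_1^{1/k}$ lie between $\rho/\ell$ and $n^{-c}$. Choose $m\asymp1/\lambda$ points $t_j$, spaced $4\lambda$ apart, in a fixed small neighbourhood of $1/2$ on which $q\ge c$. They form $\mathscr S$. Put

$$a_j(x)=c_0r_1\zeta((x-t_j)/\lambda).$$

As $r_1\le\lambda$, the map $x\mapsto x-a_j(x)$ is increasing for small $c_0$. Under $P_j$, define $\theta$ by $\theta-a_j(\theta)=\xi$, and take $d=d_{a,h}$ with $a=a_j(\theta)$. By Lemma 6 the peak is $(\theta,Z)$, so that

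$$F_j(t,s)=Q(t-a_j(t))Q_Z(s).$$

By (4.11), $\|F_j-Q\otimes Q_Z\|_\alpha\le Cc_0\le1$. For $j'\ne j$, the marginals $F_j(\cdot,B)$ and $F_{j'}(\cdot,B)$ differ by at least $cc_0r_1$ at $t_j$.

Let $P_0$ correspond to $d=0$. Under $P_j$ a curve is perturbed with probability at most $C\lambda$. By (4.12), the divergence of the whole sample from $P_0$ is at most $Cc_0^2N\lambda nh^p=Cc_0^2\ell$. Since $\log m\ge c\ell$, Fano's inequality gives the assertion for small $c_0$.

*Invisible oscillations.* The other two terms share the following argument. Put $\tau=c_1\rho/\ell^{1/2}$ and $\delta=c_2\rho/\ell$. Let $\pi$ be the law $\mathscr N(0,\tau^2)$ conditioned on $[-c_0\rho,c_0\rho]$. Choose $c_1$ so small that the excluded mass is at most $N^{-3}$ and that $\tau|\mathbf b|\le\sigma$, where $\mathbf b=(b_H(j/n-\xi))_{j\le n}$. This is possible because $|\mathbf b|^2\le C\ell/\rho^2$ by (4.12). Then choose $c_2$ so small that $\exp\{-\tau^2/(4\delta^2)\}\le N^{-3}$.

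Under $P_0$, let $\xi$, $Z$, $a\sim\pi$ and a uniform sign $\omega$ be independent. Under $P_1$, let these variables have density $1+\operatorname{Re}(Ae^{ia/\delta})$ with respect to $P_0$, where $A=A(\xi,\omega)$ and $|A|\le1$. The perturbation $d$ will be $ab_H$ or $ab_H+\omega e_\delta$.

Let $Y$ be $a$ plus an independent $\mathscr N(0,\tau^2)$ variable. Adding an $\mathscr N(0,\sigma^2I-\tau^2\mathbf b\mathbf b^T)$ vector to $Y\mathbf b$ produces $a\mathbf b$ plus white noise of variance $\sigma^2$. Hence the measurements can be generated from $(\xi,Z,\omega,Y)$ by the same rule under both laws.

Let $\varphi_\tau$ be the $\mathscr N(0,\tau^2)$ density. The total variation distance between the two laws of $(\xi,Z,\omega,Y)$ is at most

$$\int\Big|\int e^{ia/\delta}\varphi_\tau(y-a)\,\pi(da)\Big|\,dy\le\exp\{-\tau^2/(4\delta^2)\}+2N^{-3}\le3N^{-3}. \tag{4.14}$$

Indeed, without truncation the conditional law of $a$ given $Y$ is normal with variance $\tau^2/2$, and truncation changes the law of $a$ by at most $2N^{-3}$ in $L^1$. This proves the claim about the law of $\xi$. It also shows that the distance for the whole sample is at most $3N^{-2}$. We take $\mathscr S=\{1/2\}$. It remains to check the smoothness and the separation of the two distribution functions $F_0$ and $F_1$.

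*The term $(\rho/\ell)^k$.* Take $d=ab_H+\omega e_\delta$ and the density $1+\omega\cos(a/\delta)$. Under both laws, $(\xi,Z)$ is independent of $(a,\omega)$. By Lemma 6(b), $F_0$ and $F_1$ are mixtures of translates of $Q\otimes Q_Z$, so their norms are at most $L$. By (4.13) and $k>1$,

$$P(\theta\le1/2\mid a,\omega)=Q(1/2-a)-q(1/2)\frac{\omega c_0\delta^k}{2\kappa_0}\cos(a/\delta)+o(\delta^k),$$

uniformly in $(a,\omega)$. The law of $a$ is $\pi$ in both cases. The expectation of $\omega\cos(a/\delta)$ is $0$ under $P_0$. Under $P_1$ it is $\int\cos^2(a/\delta)\,\pi(da)\to1/2$. Thus $|F_1(1/2,B)-F_0(1/2,B)|\ge c\delta^k$.

*The term $(\rho/\ell)^\alpha$.* Take $d=ab_H$ and the density $1+c_0\delta^{\alpha-1}\sin((\xi+a-1/2)/\delta)$, which integrates to $1$ by symmetry. Again $F_0$ is a mixture of translates of $Q\otimes Q_Z$, and

$$(F_1-F_0)(t,s)=c_0\delta^{\alpha-1}\int Q_Z(s-\kappa_0a^2)\int_{-\infty}^t\sin\Big(\frac{x-1/2}\delta\Big)q(x-a)\,dx\,\pi(da).$$

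Two integrations by parts show that the inner integral is $-\delta\cos((t-1/2)/\delta)\,q(t-a)+O(\delta^2)$. Hence $|F_1(1/2,B)-F_0(1/2,B)|\ge c\delta^\alpha$. Also, the derivatives of $F_1-F_0$ of order $m$ are bounded by $Cc_0\delta^{\alpha-m}$, so that $\|F_1-F_0\|_\alpha\le Cc_0\le1$ by (4.11).

Le Cam's bound completes the proof in both cases. □

PROOF OF THEOREM 2. Lemma 7 gives the term $r$ in (3.3). For the term $N^{-1/2}$, take $d=0$ and compare the densities $q(x)$ and $q(x)\{1+c_0N^{-1/2}(x-1/2)\}$ for $\xi$. Both laws belong to $\mathscr P(k,\alpha)$. The divergence for the whole sample is at most $c_0^2$, and the values of $F(1/2,B)$ differ by $cN^{-1/2}$. Le Cam's bound applies. Only the marginal distribution of $\theta$ has been used.

For the last assertion, suppose that $\|\hat F-F_N\|=o_p(N^{-1/2})$ uniformly, and that $N^{1/2}r\ge c$ along a subsequence. In the setting of Lemma 7, let $Q_N$ be the empirical distribution function of the $\xi_i$, and put

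$$\check F(t)=\hat F(t,B)-Q_N(t)+Q(t).$$

Apply Lemma 5 with $(\theta',M')=(\xi,M)$, and use $\|EQ_N-Q\|=O(N^{-3})$. This gives $\max_{\mathscr S}|\check F(t)-F(t,B)|=o_p(N^{-1/2})$ uniformly over the family. Along the subsequence this is $o_p(r)$, contradicting Lemma 7. □

PROOF OF THEOREM 3. Let $D$ be the double supremum in the theorem. Truncating $\hat\theta$ to $[0,1]$ does not increase it. Integration by parts then gives $|E(\hat\theta^m-\theta^m)|\le D$ for $m=1,2$ and every law in $\mathscr P(k,\alpha)$.

Let $P_0$ correspond to $d=d_{a,w}$, where $w=n^{-1/p}$ and $a=\pm c_0w^k$ with an independent uniform sign. Let $P_1$ have density $1+c_0(\theta-1/2)$ with respect to $P_0$. Both laws belong to $\mathscr P(k,\alpha)$ for small $c_0$. Comparing the case $m=1$ under the two laws gives $|E_0\,\theta(\hat\theta-\theta)|\le(2/c_0+1/2)D$. Hence

$$E_0(\hat\theta-\theta)^2=E_0(\hat\theta^2-\theta^2)-2E_0\,\theta(\hat\theta-\theta)\le(2+4/c_0)D.$$

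Given $(\xi,Z)$, the divergence between the two signs of $a$ is at most $Cc_0^2$, by (4.12). The sign is therefore misjudged with average probability at least $1/4$ by any rule. So the left side is at least $c_0^2w^{2k}/4$, which proves the bound.

The empirical distribution function of the $\hat\theta_i$ is within $O_p(N^{-1/2})$ of its expectation, and $4k/p<2$. This gives the last statement. □

PROOF OF THEOREM 4. Put $r_0=(nN)^{-\alpha k/(\alpha p+k)}$, $\lambda=r_0^{1/\alpha}$ and $h=r_0^{1/k}$. Since $\gamma<\gamma_c$, we have $h\ge1/n$. Let $a_0(x)=c_0r_0\zeta((x-1/2)/\lambda)$, and give $\xi$ the distribution function $Q(t-a_0(t))$.

Under the first law take $d=0$. The curves are polynomials, and $F(t,s)=Q(t-a_0(t))Q_Z(s)$. By (4.11) this law belongs to $\mathscr P(k',\alpha)$.

Under the second law take $d=d_{a,h}$ with $a=-a_0(\xi)$. Then $\theta=\xi-a_0(\xi)$ has distribution function $Q$, so that $F=Q\otimes Q_Z$. This law belongs to $\mathscr P(k,\alpha')$.

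The two values of $F(1/2,B)$ differ by at least $cr_0$. By (4.12), the divergence for the whole sample is at most $Cc_0^2N\lambda nh^p=Cc_0^2$. Le Cam's bound completes the proof. □

**5. Consequences for longitudinal studies.** If $\gamma<\gamma^*$, the classical large-sample methods based on $F_N$ can be applied to $\hat F$. For example, $\hat F(t,B)\pm1.358N^{-1/2}$ is an asymptotic 95% confidence band for the distribution function of the location, uniformly over $\mathscr P(k,\alpha)$. Inverting the band gives simultaneous confidence intervals for centiles. The Kolmogorov–Smirnov comparison of the locations in two independent groups, each satisfying the condition, keeps its usual critical values.

If $\gamma>\gamma^*$ and Assumption B holds, no estimate is uniformly root-$N$ consistent. Table 1 gives some values of $\gamma^*$.

TABLE 1

*Threshold exponents for $N=n^\gamma$. The uncorrected estimate suffices below $2k/p$. Every empirical distribution of curve-by-curve estimates fails above $4k/p$.*

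| $\nu$ | $k$ | $2k/p$ | $4k/p$ | $\gamma^*$, $\alpha=1$ | $\gamma^*$, $\alpha=2$ | $\gamma^*$, $\alpha=6$ |
|---|---|---|---|---|---|---|
| 0 | 2 | 4/7 | 8/7 | 4/7 | 1 | 8/7 |
| 0 | 4 | 8/11 | 16/11 | 8/11 | 16/11 | 24/11 |
| 1 | 2 | 4/9 | 8/9 | 4/9 | 2/3 | 3/4 |
| 1 | 4 | 8/13 | 16/13 | 8/13 | 8/7 | 24/17 |

When only bounded marginal densities are assumed ($\alpha=1$), the uncorrected estimate already attains the threshold exponent. Any further smoothness of $F$ raises it.

The rates also show how a given total $nN$ of measurements should be divided. For $\nu=0$ and $k=\alpha=2$, the best accuracy is $(nN)^{-1/4}$ up to logarithms, and it is attained exactly for $1\le\gamma\le9/7$. Such a study should have at least about as many subjects as measurements per subject.

The estimate (2.7) was designed to attain the bounds, and its finite sample behavior has not been studied. Its tuning uses the constants of the model, and by Theorem 4 some prior knowledge of $(k,\alpha)$ is unavoidable. We have not determined the exact logarithmic factor at $\gamma=\gamma_c$, nor the rate for the marginal distribution of the size alone, which may be faster.
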